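# A Short Proof of Outlier Resistance for Semi-parametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaurasia et al. [1] state that their RESPIRE method recovers a semi-parametric model at a linear rate when $O(\sqrt N)$ of its $N$ training targets are corrupted by an adversary. We give a short, self-contained proof of this guarantee. It consists of one contraction inequality, which also handles noise, and one application of Lagrange interpolation, which replaces the spectral theory of the Gaussian kernel. The error bound improves by a factor of $\sqrt N$. The statement in [1] needs two clarifications. Its fitting step must be the projection that its proof analyzes, and the constant in its rank bound $s=O(\log N/\log\log N)$ cannot be arbitrary. Our proof covers every constant below $1/2$, and we show that every constant above $1/2$ fails. For the ridge step printed in the pseudocode of [1], we show that the claim is false and that it becomes true once a bias term is added.

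## 1 Introduction

Low-cost gas sensors are calibrated against reference instruments, and the data collected for this purpose often contain outliers. RESPIRE [1] fits a model
$$y\approx w_1(z)\,x_1+w_2(z)\,x_2+w_0(z),$$
where $x_1,x_2$ are electrode potentials and the weights are kernel functions of the temperature $z$. It alternates between fitting the model and treating the largest residuals as corruptions. The main theorem of [1] says that $O(\log\frac1\epsilon)$ such rounds bring the parameter error below $\epsilon+7\|e^*\|_2$, where $e^*$ is the benign noise.

The proof in [1] rests on several outside results. It imports a noiseless convergence lemma, a separate lemma for noise, and Gram matrix calculations from [2], as well as eigenvalue estimates for the Gaussian integral operator from [3]. It carries these over to the semi-parametric model using the Schur product theorem and the additive and multiplicative Horn inequalities.

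**Our Contributions.** We prove the guarantee without any of these results. Beyond basic linear algebra, we use only Lagrange's interpolation formula and the Chernoff bound for a binomial variable.

1. Convergence follows from a bound on the entries of one projection matrix. The noisy and noiseless cases are treated together.
2. The required eigenvalue is bounded directly on the sample. No integral operator, eigenfunction or spectral concentration result is needed.
3. The only random event is that $s$ fixed intervals each receive at least half of their expected number of points.

The complete argument is the proof of Theorem 1 together with Lemma 2.

**Key Takeaways.** Section 5, which the proof does not use, shows that our reading of the statement is necessary.

1. The pseudocode of [1] uses a ridge fit, whereas its proof invokes results on alternating projections and never involves the ridge parameter. With the ridge fit, the claim is false however that parameter is tuned (Proposition 4). It holds up to a bias of vanishing relative size (Proposition 5).
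2. The constant in the bound on $s$, left unspecified in [1], cannot exceed $1/2$ (Proposition 6).

## 2 Related Work

The closest earlier work is [1] and the APIS framework of Mukhoty, Dutta and Kar [2] on which it builds. The iteration, and the idea of comparing small submatrices of a Gram matrix with its $s$-th eigenvalue, come from [2]. The passage to a single matrix $F$, and its comparison with $G$ through the factors $\max\{1,r^2\}$ and $1+2R^2$, come from [1]. Hard thresholding was used earlier for robust linear regression by Bhatia, Jain and Kar [4]. The factor-two thresholding estimate below is the standard one of Blumensath and Davies [5].

The power series features of the Gaussian kernel are well known [6]. Truncating them is a folklore way to bound eigenvalues from above [7, Appendix B.3], which we use in Proposition 6. Bounding inverse Vandermonde matrices through Lagrange polynomials is classical; see Gautschi [8]. Barthelmé and Usevich [9] relate kernel spectra to Vandermonde matrices in the flat limit. Karvonen and Suzuki [10] use bounds on polynomial coefficients to obtain lower bounds for approximation with the Gaussian kernel. Dommel and Pichler [11] bound the eigenvalues of the Gaussian integral operator on $[0,1]$ from below. Lemma 2 combines the classical ingredients with a choice of interpolation nodes that gives a finite-sample bound by counting points.

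## 3 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $A\succeq B$ if $A-B$ is positive semi-definite. The vector $v_S$ agrees with $v$ on the index set $S$ and is zero elsewhere. A vector is $k$-sparse if it has at most $k$ nonzero entries. The operator $\mathsf{HT}(v,k)$ keeps $k$ entries of $v$ of largest magnitude, breaking ties arbitrarily, and zeroes the others. Its output is a nearest $k$-sparse vector to $v$.

**Data Model.** The diagonal matrices $X_1,X_2\in\mathbb R^{N\times N}$ hold the independent covariates, and $z_1,\dots,z_N$ are the auxiliary covariates. Put
$$G_{il}=\exp\Big(-\frac{(z_i-z_l)^2}{2h^2}\Big),\qquad F=X_1GX_1+X_2GX_2+G.$$
Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ be the eigenvalues of $F$, with orthonormal eigenvectors $v_1,\dots,v_N$. The observed targets are
$$y=F\beta^*+b+e^*,$$
where $\beta^*\in V:=\operatorname{span}(v_1,\dots,v_s)$, the corruption $b$ is $k$-sparse, and the noise $e^*$ is arbitrary.

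**Training Algorithm.** As in the analysis of [1], we use full correction ($\eta=1$) and thresholding level $\alpha N=k$. Starting from $c_0=0$, the iteration is
$$\beta_t=W(y-c_t),\qquad c_{t+1}=\mathsf{HT}(y-F\beta_t,\,k).\tag{1}$$
Here $\beta_t$ is the coefficient vector whose predictions are $F\beta_t$, called $\mathbf o$ in the pseudocode of [1]. The *projection fit* is least squares over $V$:
$$W=\sum_{j\le s}\sigma_j^{-1}v_jv_j^\top .$$
For this fit, $P:=FW=WF$ is the orthogonal projection onto $V$. The *ridge fit* $W=(F+\lambda I)^{-1}$, with $\lambda>0$, is treated in Section 5.

## 4 Outlier-resistant Regression

**Breakdown Point Analysis.** Fix any constants $0<\gamma<\frac12$ and $C\ge1$. We assume the following.

1. **Adversary.** The number of corruptions is $k\le C\sqrt N$. Their locations and values may depend on everything else.
2. **Rank.** We have $1\le s\le\gamma\log N/\log\log N$.
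3. **Bandwidth.** We have $h\in[1/\log N,1]$. This contains the range $[\sqrt{40/\log N},1]$ of [1], whether or not the kernel is written with the factor $2$.
4. **Auxiliary Covariates.** The $z_i$ are independent and uniform on $[0,1]$.
5. **Independent Covariates.** The diagonal entries of $X_1,X_2$ lie in $[r,R]$, where $r>0$ and $R/r\le C$.

We put $\kappa=1+2R^2$, so that $F_{ii}\le\kappa$ for all $i$.

**Theorem 1.** *With probability $1-O(\exp(-N^{2/5}))$ over the $z_i$, the following holds for all admissible $X_1,X_2,\beta^*,b,e^*$. Iteration (1) with the projection fit satisfies*
$$\|\beta_t-\beta^*\|\le\frac{2^{-t}\|b\|+5\|e^*\|}{\sqrt N}\qquad\text{for all }t\ge0 .$$
*In particular, for every $\epsilon>0$ we have $\|\beta_t-\beta^*\|<\epsilon+7\|e^*\|$ as soon as $2^t>\|b\|/\epsilon$, that is, after $O(\log\frac1\epsilon)$ iterations.*

*Proof.* We may assume that $N$ is large in terms of $\gamma$ and $C$, since the constant in the probability bound absorbs the remaining values.

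*The eigenvalue $\sigma_s$ is large.* Let $\Phi$ be the matrix of Lemma 2 below. The conclusion of that lemma fails with probability at most $s\exp(-Nh/(16s))\le\exp(-N^{2/5})$. Assume that it holds.

Put $\rho=\max\{1,r\}$. Take $D=I$ if $r\le1$ and $D=X_1$ otherwise. Then $F\succeq DGD\succeq(D\Phi)(D\Phi)^\top$, and $D\Phi$ has $s$ columns, so
$$\sigma_s\ \ge\ \min_{\|a\|=1}\|D\Phi a\|^2\ \ge\ \rho^2Nh\,(200s)^{-s}\ \ge\ \rho^2\,\frac{N^{1-\gamma}}{\log N}.\tag{2}$$
The last step uses $200s\le\log N$ and $(\log N)^s\le N^\gamma$. Since $\kappa\le3C^2\rho^2$ and $\gamma<\frac12$, it follows that
$$\sigma_s\ge\max\{8k\kappa,\ \sqrt N\}.$$

*The entries of $P$ are small.* From $0\preceq P\preceq F/\sigma_s$ we get $|P_{il}|\le\sqrt{P_{ii}P_{ll}}\le\kappa/\sigma_s$. A submatrix of $P$ with at most $2k$ rows and $2k$ columns therefore has Frobenius norm at most $2k\kappa/\sigma_s\le\frac14$. Hence
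$$\|(Pd)_S\|\le\tfrac14\|d\|\qquad\text{whenever $d$ is $2k$-sparse and $|S|\le2k$.}\tag{3}$$

*The iteration contracts.* Let $d_t=b-c_t$, which is $2k$-sparse. Since $WF\beta^*=\beta^*$,
$$\beta_t-\beta^*=W(d_t+e^*),\qquad y-F\beta_t=b+u,\quad\text{where } u=(I-P)e^*-Pd_t .$$
Let $S$ be the union of the supports of $b$ and $c_{t+1}$. The vector $c_{t+1}$ is at least as close to $b+u$ as the $k$-sparse vector $b$ is. Both vanish outside $S$, so $\|c_{t+1}-b-u_S\|\le\|u_S\|$. The triangle inequality and (3) give
$$\|d_{t+1}\|\le2\|u_S\|\le\tfrac12\|d_t\|+2\|e^*\|.\tag{4}$$
As $d_0=b$, induction yields $\|d_t\|\le2^{-t}\|b\|+4\|e^*\|$. The theorem follows from $\beta_t-\beta^*=W(d_t+e^*)$ and $\|W\|=1/\sigma_s\le1/\sqrt N$. ∎

**Lemma 2.** *Let $1\le s\le N$ and $0<h\le1$, and let the $z_i$ be independent and uniform on $[0,1]$. There is a matrix $\Phi\in\mathbb R^{N\times s}$ with $G\succeq\Phi\Phi^\top$ such that, with probability at least $1-s\exp(-Nh/(16s))$,*
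$$\|\Phi a\|^2\ge Nh\,(200s)^{-s}\qquad\text{for all unit vectors }a\in\mathbb R^s .$$

*Proof.* Put $\zeta_i=z_i/h$. Expanding $\exp(\zeta_i\zeta_l)$ in its power series gives
$$G=\sum_{j\ge0}\phi_j\phi_j^\top,\qquad\text{where }(\phi_j)_i=\exp(-\zeta_i^2/2)\,\frac{\zeta_i^{\,j}}{\sqrt{j!}} .\tag{5}$$
Let $\Phi$ have columns $\phi_0,\dots,\phi_{s-1}$, so that $G\succeq\Phi\Phi^\top$.

Consider the intervals $J_j=\big[\frac js,\frac{j+1/2}s\big]\subset[0,1]$ for $0\le j<s$. The number of $\zeta_i$ in $J_j$ is binomial with mean $\mu=Nh/(2s)$. By the Chernoff bound, it is below $\mu/2$ with probability at most $\exp(-\mu/8)$. So, with the stated probability, every $J_j$ contains at least $Nh/(4s)$ of the $\zeta_i$. Assume that this holds.

Let $a$ be a unit vector. Then
$$(\Phi a)_i=\exp(-\zeta_i^2/2)\,p(\zeta_i),\qquad\text{where } p(\zeta)=\sum_{j<s}\frac{a_j}{\sqrt{j!}}\,\zeta^j .$$
Let $\xi_j$ be a point of $J_j$ at which $|p|$ is *smallest*, and put $M=\max_j|p(\xi_j)|$. Then $|p|\ge M$ on the whole of one of the intervals. To bound $M$ from below, interpolate at these points:
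$$p(\zeta)=\sum_{j<s}p(\xi_j)\prod_{l\ne j}\frac{\zeta-\xi_l}{\xi_j-\xi_l}.$$
Compare the sums of the absolute values of the coefficients on the two sides. For $p$, this sum is at least $1/\sqrt{(s-1)!}$. For $\prod_{l\ne j}(\zeta-\xi_l)$, it is at most $2^{s-1}$. Moreover $|\xi_j-\xi_l|\ge|j-l|/(2s)$. Hence
$$\frac1{\sqrt{(s-1)!}}\ \le\ M\sum_{j<s}\frac{(4s)^{s-1}}{j!\,(s-1-j)!}\ =\ M\,\frac{(8s)^{s-1}}{(s-1)!}.$$
Now count only the sample points in the interval on which $|p|\ge M$. At these points $\exp(-\zeta_i^2)\ge1/3$, so
$$\|\Phi a\|^2\ \ge\ \frac{Nh}{4s}\cdot\frac{M^2}{3}\ \ge\ \frac{16}{3}\,Nh\,\frac{s!}{(8s)^{2s}}\ \ge\ Nh\,(200s)^{-s},$$
where the last step uses $s!\ge(s/3)^s$. ∎

## 5 Scope of the Guarantee

**The Limit of the Iterates.** Theorem 1 bounds every sufficiently late iterate, so no stopping rule is needed. For completeness, we check that the iterates also have a limit, even with noise.

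**Proposition 3.** *For the projection fit with $\sigma_s>0$, the predictions $f_t=F\beta_t$ satisfy*
$$\sum_{t\ge0}\|f_{t+1}-f_t\|^2\le\|(I-P)y\|^2.\tag{6}$$
*If (3) holds, as it does in Theorem 1, then $\beta_t$ converges.*

*Proof.* We have $y-f_{t+1}-c_{t+1}\in V^\perp$ and $f_{t+1}-f_t\in V$. By Pythagoras and the choice of $c_{t+1}$,
$$\|y-f_{t+1}-c_{t+1}\|^2+\|f_{t+1}-f_t\|^2=\|y-f_t-c_{t+1}\|^2\le\|y-f_t-c_t\|^2 .$$
Summing over $t$ gives (6).

Next, $f_{t+1}=A_T(f_t)$, where $T$ is the set of $k$ coordinates kept in that round and $A_T(f)=P(y-(y-f)_T)$. By (3), $\|Pf_T\|^2=\langle f_T,(Pf_T)_T\rangle\le\frac14\|f\|^2$, so each $A_T$ is a $\frac12$-contraction. Thus $f_t$ lies within $2\|f_{t+1}-f_t\|$ of the fixed point of some $A_T$. There are finitely many such points and the steps tend to zero. Hence $f_t$ converges, and so does $\beta_t=Wf_t$. ∎

**The Ridge Fit.** Solving the dual problem in the pseudocode of [1] gives $W=(F+\lambda I)^{-1}$. The conclusion of Theorem 1 fails for this fit on almost every design. Note that if the $z_i$ are distinct, then $\phi_0,\dots,\phi_{N-1}$ form a rescaled Vandermonde matrix, so $F\succeq G\succ0$.

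**Proposition 4.** *Fix a design with distinct $z_i$, and let $1\le k<N/2$. Take $\beta^*=v_1$, $e^*=0$ and any $k$-sparse $b\neq0$. With the ridge fit and any fixed $\lambda>0$, the error $\|\beta_t-\beta^*\|$ stays bounded away from zero. Even if $\lambda$ depends on $\epsilon$, reaching error $\epsilon$ takes $\Omega(1/\epsilon)$ iterations as $\epsilon\to0$.*

*Proof.* The entries of $F$ are positive, so $\delta:=\min_i|\beta_i^*|>0$ by the Perron–Frobenius theorem. The vector $d_t=b-c_t$ has a zero coordinate, and $(F+\lambda I)(\beta_t-\beta^*)=d_t-\lambda\beta^*$. Therefore
$$\lambda\delta\le\|d_t-\lambda\beta^*\|\le(\sigma_1+\lambda)\|\beta_t-\beta^*\| .$$
This proves the first claim. It also shows that an error of at most $\epsilon\le\delta/2$ forces $\lambda=O(\epsilon)$ and $\|d_t\|=O(\epsilon)$. In particular, $\|c_t\|\ge\|b\|/2$ for small $\epsilon$.

On the other hand, in every round
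$$\|c_{t+1}\|\le\|y-F\beta_t\|=\|FWc_t+\lambda Wy\|\le\|c_t\|+\lambda\|y\|/\sigma_N .$$
Hence $\|c_t\|=O(t\epsilon)$, which forces $t=\Omega(1/\epsilon)$. ∎

The proof of Theorem 1 does apply to the ridge fit once its bias is included.

**Proposition 5.** *If $k\ge1$, $\sigma_s>0$ and $\lambda\ge8k\kappa$, then the ridge fit satisfies*
$$\|\beta_t-\beta^*\|\le\frac{2^{-t}\|b\|+5\|e^*\|}{\lambda}+3B,\qquad\text{where }B=\sqrt{\lambda/\sigma_s}\;\|\beta^*\| .$$

*Proof.* The matrix $H=FW$ satisfies $0\preceq H\preceq I$ and $H\preceq F/\lambda$, so (3) holds with $H$ in place of $P$. Put $g=\lambda W\beta^*$. Since $\beta^*\in V$, we have $\|g\|\le B$ and $g^\top Fg\le\lambda B^2$. Now
$$\beta_t-\beta^*=W(d_t+e^*)-g,\qquad y-F\beta_t=b+(I-H)e^*-Hd_t+Fg .$$
By Cauchy–Schwarz, $(Fg)_i^2\le F_{ii}\,g^\top Fg\le\kappa\lambda B^2$. So $\|(Fg)_S\|\le\lambda B/2$ whenever $|S|\le2k$. The right side of (4) therefore gains the term $\lambda B$, which gives $\|d_t\|\le2^{-t}\|b\|+4\|e^*\|+2\lambda B$. The claim follows from $\|W\|\le1/\lambda$. ∎

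In the setting of Theorem 1 with $\lambda=8k\kappa$, inequality (2) gives $\lambda/\sigma_s=O(N^{\gamma-1/2}\log N)$. The printed algorithm then meets the bound claimed in [1] up to an additive term $o(1)\cdot\|\beta^*\|$.

**The Rank Constant.** We return to the projection fit and show that the threshold $\frac12$ cannot be raised.

**Proposition 6.** *Fix $\theta>0$. Let $L=\log N/\log\log N$, $s=\lfloor(\frac12+2\theta)L\rfloor$, $k=\lfloor\sqrt N\rfloor$ and $h=1$. For large $N$ and any distinct $z_i\in[0,1]$, there is a noiseless instance with $[r,R]=[1,2]$ and $1\le\|b\|\le N^{1/4}$ on which*
$$\|\beta_t-\beta^*\|\ge\frac{\|b\|}{12N}\qquad\text{for all }t\le N^{\theta/2}.$$

A linear rate uniform in $N$ would reach this accuracy in $O(\log N)$ iterations.

*Proof.* Choose a set $T$ of $k$ indices. Let $X_1$ equal $2$ on $T$ and $1$ elsewhere, and let $X_2=I$. Take $\beta^*=e^*=0$ and $y=b=(\phi_0)_T$, so that $k/3\le\|b\|^2\le k$. By (5), every vector $v$ satisfies
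$$v^\top Fv=\sum_{j\ge0}\Big(2\langle v,\phi_j\rangle^2+\langle v,\phi_j+(\phi_j)_T\rangle^2\Big).\tag{7}$$
Put $m=\lfloor(\frac12+\theta)L\rfloor$ and $n=\lfloor\theta L\rfloor$. Then $m+n\le s$, and Stirling's formula gives $m!=N^{1/2+\theta-o(1)}$ and $n!=N^{\theta-o(1)}$. Apply (7) to unit vectors orthogonal to $\phi_j$ for $j<m$ and to $(\phi_j)_T$ for $j<n$. The min-max principle gives
$$\sigma_{s+1}\le4\sum_{j\ge m}\frac N{j!}+2\sum_{j\ge n}\frac k{j!}\le N^{1/2-\theta+o(1)} .$$
The term $j=0$ of (7) shows that $\langle v,b\rangle^2\le2v^\top Fv$. Taking $v=(I-P)b$, we get
$$\|(I-P)b\|^2\le2\sigma_{s+1}\le N^{-\theta+o(1)}\|b\|^2 .$$
Since $f_0=Pb$, inequality (6) and Cauchy–Schwarz give
$$\|f_t-b\|\le(1+\sqrt t)\,\|(I-P)b\|\le\|b\|/2\qquad\text{for }t\le N^{\theta/2}.$$
Finally $\sigma_1\le\operatorname{tr}F\le6N$, so $\|\beta_t\|\ge\|f_t\|/\sigma_1\ge\|b\|/(12N)$. ∎

## 6 Conclusion

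The outlier resistance of RESPIRE comes down to one comparison: the $s$-th eigenvalue of $F$ is at least $8k$ times its largest diagonal entry. Lagrange interpolation establishes this comparison, and the comparison makes hard thresholding contract. The argument gives the guarantee of [1] for the projection fit with every rank constant below $\frac12$, and gives it up to an unavoidable bias for the ridge fit. We have not treated the boundary constant $\frac12$ or partial correction with $\eta<1$.
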